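# Decentralized Regional Pole Placement beyond Positive Functions: A Sharp Root-Locus Certificate for Reciprocal Subsystems with Application to DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun et al. certify regional pole placement in a linear network by requiring each subsystem to be a positive function after a constant rotation. This confines its phase to an interval of length $\pi$, and nothing follows when the requirement fails. This paper admits wider intervals, prescribed only on the boundary of the region, and locates the resulting poles. The theorem contains that of Sun et al. For scalar subsystems whose intervals contain a fixed neighborhood of zero, its pole set is exact for every static network. The regions considered are convex, symmetric, and meet the real axis in a left half-line.

The theorem leads to a local test that is *necessary* for plug-and-play operation on networks with capacitances: two root loci of each subsystem must stay in the region. For reciprocal subsystems, which include all scalar ones, the test is also sufficient for an explicit larger region. On symmetric positive semi-definite networks, loci within a sector of half-angle $\beta\le\pi/2$ confine all poles to the half-angle $2\pi\beta/(\pi+\beta)$, whatever the number and order of the subsystems. This angle is optimal. Thus a local damping ratio of $1/2$ excludes right half-plane poles, and no smaller value does. For DC microgrids with second-order storage converters, a sharp closed-form grid code is derived.

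**Keywords:** Regional pole placement, decentralized certification, positive function, root locus, harmonic measure, DC microgrid.

## 1. Introduction

Decay rate and damping are specified by a region that must contain the closed-loop poles. When the whole model is available, linear matrix inequalities (LMIs) handle such specifications [2]. In a network whose subsystem models belong to different owners, each party must instead check a condition on its own data.

Sun et al. [1, Th. 9] give such conditions. Each subsystem, rotated by a constant angle, must be a positive function on a half-plane outside the region. The oppositely rotated network must have a positive semi-definite Hermitian part. They point out that this is only sufficient [1, Rem. 10]. The gap can be large: Section 5 gives networks with damping ratio arbitrarily close to one for which these conditions certify no sector, and not even stability.

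Frequency-dependent multipliers and phase conditions reduce such conservatism. They are classical [3], [4], and have been developed for multivariable and networked systems [5]–[7]. Recent work gives plug-and-play conditions for grids [8], [9], optimizes multipliers by semidefinite programming [10], and certifies decay rates on a shifted contour [11]. A common multiplier, however, can make scalar subsystems positive only if their phases differ by at most $\pi$ at each point of the contour. Moreover, fitting it as in [10] uses the responses of the subsystems to be covered. This leaves open what can be guaranteed when every subsystem is well damped on its own, but no common multiplier exists.

DC microgrids (DCMGs) raise this question directly. A vendor can test its converter against a resistor or a capacitor, but usually not against the converters of its competitors.

This paper answers the question in three steps.

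- Th. 1 replaces positivity by phase bounds that may be wider than $\pi$, and contains [1, Th. 9]. For scalar subsystems with bounds that strictly enclose zero, it gives the exact set of possible poles.
- Th. 2 and Cor. 1 reduce the local condition of a reciprocal subsystem to two root loci. This test is necessary for the tested region on a class of sectorial networks with capacitances. It is sufficient for an enlarged region, which is optimal if the tested region contains a sector. Cor. 2 adds a transient bound independent of the network size.
- Th. 3 gives a sharp family of grid codes for DCMGs, with the sector constraints of [1] at one end.

The tools are classical: the small-phase argument [5], the maximum principle in the manner of Nevanlinna's two-constants theorem [12], and Walsh's approximation theorem [13]. Exactness is meant in the sense of [14], as the worst case over all subsystems consistent with the local information. To our knowledge, the enlarged region and its optimality are new.

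*Notation.* $A^{\mathsf H}$ is the Hermitian transpose, and $\operatorname{He}A=(A+A^{\mathsf H})/2$. Real and imaginary parts of matrices are taken entrywise. $\mathbf 1$ is the all-ones vector, and $S[a,b]=\{re^{j\varphi}:r\ge0,\ a\le\varphi\le b\}$. A *lag* of a zero-free analytic function $g$ is a continuous branch of $-\arg g$.

## 2. Problem Formulation

Consider proper real-rational $m\times m$ subsystems coupled by a real matrix $Y$:
$$\eta_k=G_k(s)w_k,\quad k=1,\dots,N,\qquad w=-Y\eta. \tag{1}$$
Let $G=\operatorname{diag}\{G_k\}$, and let $\chi_k$ be the pole polynomial of $G_k$. The closed-loop poles are the roots of the polynomial
$$p(s)=\det(I+G(s)Y)\prod_k\chi_k(s).$$
We use the same definition when $Y$ is a polynomial in $s$. The system is $\mathcal D$*-stable* if all these roots lie in $\mathcal D$. A subsystem is *reciprocal* if $G_k=G_k^\top$, which always holds for $m=1$.

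**Definition 1.** A *target region with vertex* $\alpha$ is a closed convex set $\mathcal D\subset\mathbb C$ with nonempty interior, symmetric about the real axis, such that $\mathcal D\cap\mathbb R=(-\infty,\alpha]$.

Such a region lies in $\operatorname{Re}s\le\alpha$. Examples are the sectors
$$\mathcal S(\alpha,\beta)=\alpha-S[-\beta,\beta]$$
with $0<\beta\le\pi/2$, and the intersection of a half-plane, a sector and a strip used in [1]. For $\alpha=0$, the sector prescribes the damping ratio $\cos\beta$. We use the symbol $\mathcal S(\alpha,\beta)$ for all $\beta\in[0,\pi)$. Write
$$\Omega=\mathbb C\setminus\mathcal D,\qquad \Omega^+=\Omega\cap\{\operatorname{Im}s>0\},\qquad \Gamma=\partial\mathcal D\cap\{\operatorname{Im}s>0\},$$
and $\vartheta(s)=\arg(s-\alpha)\in(-\pi,\pi)$. Both $\Omega$ and $\Omega^+$ are Jordan domains on the Riemann sphere, and $\partial\Omega^+=\Gamma\cup[\alpha,\infty)$.

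**Problem 1.** Find local conditions, each involving only one $G_k$ and the target region, that do not require positivity. Determine the smallest set that is then guaranteed to contain the closed-loop poles.

**Remark 1** *(Why wide phase intervals are informative).* Subsystems whose phases differ by more than $\pi$ on $\Gamma$ can produce a pole outside $\mathcal D$. But if they are positive on $(\alpha,\infty)$, their phases agree there. Phases are harmonic, so their difference falls below $\pi$ between $\Gamma$ and the real axis. This limits how far the pole can move.

## 3. Decentralized Certification of Regional Pole Placement

### 3.1 Phase Bounds and Harmonic Continuation

Let $\mathcal U$ be either $\Omega^+$ or an open half-plane. We use two known facts.

**(F1)** [12, Chs. 3–4] A bounded real function on $\partial\mathcal U$ with finitely many discontinuities has a unique bounded harmonic extension. It is the integral against harmonic measure, which has no atoms. A bounded harmonic function is nonnegative if its boundary values are nonnegative outside a finite set.

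**(F2)** [13] Every continuous real function on a Jordan curve in $\mathbb C$ is a uniform limit of imaginary parts of polynomials.

We denote boundary data as in (F1) and their extension by the same symbol. Let $\omega$ be the extension to $\Omega^+$ of the data $1$ on $\Gamma$ and $0$ on $(\alpha,\infty)$. It depends only on $\mathcal D$. For $\mathcal D=\mathcal S(\alpha,\beta)$,
$$\omega=\vartheta/(\pi-\beta). \tag{2}$$

**Definition 2.** Let $\ell\le u$ be boundary data. A subsystem $G_k$ is $(\ell,u)$*-bounded on* $\mathcal U$ if it has no pole in $\mathcal U$ and, for every $x\in\mathbb C^m$, one of the following holds for $g=x^{\mathsf H}G_kx$:

- $g\equiv0$;
- $g$ has no zero in $\mathcal U$, and some lag $\varphi$ of $g$ satisfies $\ell\le\varphi\le u$ at all but finitely many points of $\partial\mathcal U$.

**Lemma 1.** In Def. 2, $\ell\le\varphi\le u$ holds throughout $\mathcal U$.

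*Proof:* Every $z\notin\mathcal U$ is the endpoint of a ray that misses $\mathcal U$. Hence each linear factor of $g$ has a bounded argument on $\mathcal U$. Thus $\varphi$ is bounded and harmonic, and (F1) applies to $\varphi-\ell$ and $u-\varphi$. □

The next lemma shows that real-rational subsystems fill these bounds.

**Lemma 2.** Let $\mathcal U=\Omega^+$, and suppose that
$$\ell=u=0\ \text{on }(\alpha,\infty),\qquad \sup_\Gamma\ell<0<\inf_\Gamma u. \tag{3}$$
Let $s_0\in\Omega^+$, $r>0$ and $\ell(s_0)<\varphi_0<u(s_0)$. Then some scalar, proper, real-rational, $(\ell,u)$-bounded $g$ satisfies $g(s_0)=re^{-j\varphi_0}$.

*Proof:* Fix a real $b<\alpha$, which is interior to $\mathcal D$. Let $\mathcal Q$ be the set of real polynomials $q$ in $1/(s-b)$ such that $\ell+\epsilon\le\operatorname{Im}q\le u-\epsilon$ on $\Gamma$ for some $\epsilon>0$. This set is convex. We first show that $\operatorname{Im}q_1(s_0)>\varphi_0$ for some $q_1\in\mathcal Q$.

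Put $f=\lambda\xi u$ on $\Gamma$ and $f=0$ on $(\alpha,\infty)$. Here $0<\lambda<1$, and $\xi:\Gamma\to[0,1]$ is continuous with compact support avoiding the discontinuities of $u$. By (3), $f$ lies between $\ell$ and $u$ on $\Gamma$ with a uniform margin. By (F1) and dominated convergence, we can choose $\lambda$ and $\xi$ so that $f(s_0)>\varphi_0$.

Extend $f|_\Gamma$ by $f(\bar s)=-f(s)$ to a continuous function on $\partial\mathcal D\cup\{\infty\}$. The map $1/(s-b)$ takes this set to a Jordan curve in $\mathbb C$. By (F2), $f$ is a uniform limit of functions $\operatorname{Im}q$, with $q$ polynomial in $1/(s-b)$. Replacing the coefficients of $q$ by their real parts replaces $\operatorname{Im}q$ by its odd part, so $q$ can be taken real. Then $\operatorname{Im}q=0$ on $(\alpha,\infty)$, and (F1) extends the approximation to $\Omega^+$. A close approximant is the required $q_1$. The same argument with $\ell$ gives $q_0\in\mathcal Q$ with $\operatorname{Im}q_0(s_0)<\varphi_0$.

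For $\tau\in[0,1]$, set
$$q_\tau=(1-\tau)q_0+\tau q_1,\qquad g_\tau=(1-q_\tau/n)^n .$$
The $q_\tau$ are uniformly bounded on $\overline\Omega$. For large $n$, therefore, $g_\tau$ has no zero there. Its lag $-n\operatorname{Arg}(1-q_\tau/n)$ vanishes on $(\alpha,\infty)$ and converges to $\operatorname{Im}q_\tau$ uniformly in $s$ and $\tau$. Hence, for large $n$, every $g_\tau$ is $(\ell,u)$-bounded, and by continuity one of them has lag $\varphi_0$ at $s_0$. A positive factor adjusts its modulus. □

### 3.2 Main Results

The network enters through a set of critical phases. Let $\mathcal A(Y)$ consist of all $\varphi\in\mathbb R^N$ for which there are $\eta\ne0$ and $w=-Y\eta$ such that, for each $k$,
$$e^{-j\varphi_k}\eta_k^{\mathsf H}w_k>0\qquad\text{or}\qquad\eta_k=w_k=0. \tag{4}$$
Given boundary data $\ell_k\le u_k$, define
$$\mathcal P=\Big\{s\in\mathcal U:\ \mathcal A(Y)\cap\prod_k\big(\ell_k(s),u_k(s)\big)\ne\emptyset\Big\}.$$
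No subsystem model is involved in $\mathcal P$.

**Theorem 1.** Suppose that $0<u_k-\ell_k<2\pi$ in $\mathcal U$ for all $k$.

a) If each $G_k$ is $(\ell_k,u_k)$-bounded on $\mathcal U$ and $p\not\equiv0$, then every closed-loop pole in $\mathcal U$ lies in the closure of $\mathcal P$.

b) If $\operatorname{He}(e^{-j\Phi\otimes I_m}Y)\succeq0$ with $\Phi=\operatorname{diag}\{\phi_k\}$, then $\mathcal A(Y)$ is disjoint from $\prod_k(\phi_k-\frac\pi2,\phi_k+\frac\pi2)$.

c) Let $m=1$ and $\mathcal U=\Omega^+$, and let all data satisfy (3). Then every $s_0\in\mathcal P$ is a root of $p$ for some $(\ell_k,u_k)$-bounded subsystems.

*Proof:* a) Choose $f_k$ analytic on $\mathcal U$ with $\operatorname{Im}f_k=(\ell_k+u_k)/2$. For $\epsilon>0$, let $G_k^\epsilon=G_k+\epsilon e^{-f_k}I$. By Lem. 1, $x^{\mathsf H}G_k(s)x\in S[-u_k(s),-\ell_k(s)]$. This sector has an opening in $(0,2\pi)$, and the added term points along its bisector. So for $x\ne0$, the number $x^{\mathsf H}G_k^\epsilon(s)x$ is nonzero, with an argument in $(-u_k(s),-\ell_k(s))$.

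If $\det(I+G^\epsilon(s)Y)=0$, there is $\eta\ne0$ with $w=-Y\eta$ and $\eta=G^\epsilon(s)w$. For each $k$, either $w_k=\eta_k=0$, or $\eta_k^{\mathsf H}w_k=\overline{w_k^{\mathsf H}G_k^\epsilon w_k}$ is nonzero with an argument in $(\ell_k(s),u_k(s))$. Hence $s\in\mathcal P$. By Hurwitz's theorem, every zero of $\det(I+GY)$ in $\mathcal U$ is a limit of such points as $\epsilon\to0$. The $\chi_k$ have no zeros in $\mathcal U$.

b) For $\varphi$ in the cube, (4) makes $\sum_k\operatorname{Re}(e^{-j\phi_k}\eta_k^{\mathsf H}w_k)$ positive. But this sum equals $-\eta^{\mathsf H}\operatorname{He}(e^{-j\Phi\otimes I_m}Y)\eta\le0$.

c) Take $\varphi,\eta,w$ as in (4) with $\ell_k(s_0)<\varphi_k<u_k(s_0)$. If $w_k\ne0$, then $\eta_k/w_k$ is a positive multiple of $e^{-j\varphi_k}$, and Lem. 2 gives $G_k$ with $G_k(s_0)=\eta_k/w_k$. Otherwise, take $G_k=1$. Then $(I+G(s_0)Y)\eta=0$. □

**Remark 2** *(Relation to positive functions).* Let $\mathcal U$ be the half-plane to be cleared of poles in [1]. The local condition there gives $\operatorname{He}(e^{j\phi_k}G_k)\succeq0$ on $\mathcal U$, so $G_k$ is $(\phi_k-\frac\pi2,\phi_k+\frac\pi2)$-bounded. The network condition there is the LMI in b), so $\mathcal P=\emptyset$. With conjugate symmetry, this is [1, Th. 9], in which $p\not\equiv0$ is implicit. Th. 1 also covers curved boundaries, varying angles, and intervals wider than $\pi$. We do not claim that $\mathcal A(Y)$ is easy to compute for general $Y$.

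We now choose the bounds so that the local condition becomes necessary. Fix $\delta\in[0,\pi/2]$ with $\mathcal S(\alpha,\delta)\subset\mathcal D$. Let $\mathcal N_\delta$ be the class of networks, of any size, of the form
$$Y(s)=Y_0+(s-\alpha)C,\qquad x^{\mathsf H}Y_0x\in S[-\delta,\delta]\ \text{ for all complex }x,\qquad C=C^\top\succeq0, \tag{5}$$
with $Y_0$ and $C$ real. The matrix $C$ represents capacitances, and $C=0$ gives (1). For $\delta=0$, the condition on $Y_0$ is $Y_0=Y_0^\top\succeq0$, as for resistive networks. For $\delta>0$, it is the network condition of [1] with $\Phi=(\frac\pi2-\delta)I$.

**Definition 3** *(Root-locus test).* A reciprocal $G_k$ *passes the test* if its poles lie in $\mathcal D$ and, for all $a\in\mathbb R^m$ and $t>0$, the function $g=a^\top G_ka$ satisfies
$$1+te^{-j\delta}g(s)\ne0,\qquad 1+t(s-\alpha)g(s)\ne0\qquad(s\in\Omega). \tag{6}$$

For $m=1$ and $\alpha=\delta=0$, this says that the ordinary root loci of $G_k(s)$ and $sG_k(s)$ stay in $\mathcal D$. They describe the subsystem loaded by one resistor and by one capacitor.

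Take the data $\ell_\star=\vartheta-\pi$ and $u_\star=\pi-\delta$ on $\Gamma$, both zero on $(\alpha,\infty)$. Their extensions are
$$\ell_\star=\vartheta-\pi\omega,\qquad u_\star=(\pi-\delta)\omega .$$
On $\Gamma$ we have $\pi/2\le\vartheta\le\pi-\delta$, so (F1) gives $\frac\pi2\omega\le\vartheta\le(\pi-\delta)\omega$. Since $0\le\omega<1$ on $\Omega^+\cup(\alpha,\infty)$, on that set
$$\max\{-\tfrac\pi2,\ \vartheta-\pi\}<\ell_\star\le0\le\vartheta\le u_\star<\pi-\delta. \tag{7}$$

**Lemma 3.** A scalar subsystem $g$ passes the test if and only if it is $(\ell_\star,u_\star)$-bounded on $\Omega^+$.

*Proof:* We may assume $g\not\equiv0$. Suppose that $g$ passes. Near a zero in $\Omega$, the open mapping theorem would give the value $-e^{j\delta}/t$ for large $t$, contrary to (6). So $g$ has no zero in $\Omega$. The second condition in (6) excludes $g<0$ on $(\alpha,\infty)$. Hence $g$ has a lag $\varphi$ on $\Omega$ that vanishes on this ray. By (6), $\varphi$ never equals $\pi-\delta$ or $\vartheta-\pi$. Connectedness gives $\vartheta-\pi<\varphi<\pi-\delta$ on $\Omega$, and the bounds on $\Gamma$ follow by continuity.

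Conversely, let $g$ be $(\ell_\star,u_\star)$-bounded. It has no zero or pole on $(\alpha,\infty)$, because its lag would jump there. By symmetry it has none in $\Omega$, and $\varphi(\bar s)=-\varphi(s)$. Lem. 1 and (7) give $|\varphi|<\pi-\delta$ and $|\varphi-\vartheta|<\pi$ on $\Omega$. These inequalities imply (6). □

The enlarged region adds the points where $u_\star-\ell_\star\ge\pi$:
$$\mathcal D^\sharp=\mathcal D\cup\big\{s,\bar s:\ s\in\Omega^+,\ (2\pi-\delta)\,\omega(s)-\vartheta(s)\ge\pi\big\}. \tag{8}$$

**Theorem 2.** Let the subsystems be reciprocal, and let $\mathcal S(\alpha,\delta)\subset\mathcal D$.

a) *Necessity.* If all networks in $\mathcal N_\delta$ with one or two copies of $G_k$ are $\mathcal D$-stable, then $G_k$ passes the test.

b) *Sufficiency.* If every $G_k$ passes the test, then their interconnection through any network in $\mathcal N_\delta$ is $\mathcal D^\sharp$-stable.

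c) *Sharpness.* Suppose that $\mathcal D\supset\mathcal S(\alpha,\beta_0)$ for some $\beta_0>0$. Let $m=1$, and fix any static $Y\in\mathcal N_\delta$ with $Y\mathbf 1=0$ and no zero row, such as the Laplacian of a connected undirected graph with $N\ge2$. The poles produced on this network by subsystems that pass the test are dense in $\mathcal D^\sharp\setminus\mathcal D$.

*Proof:* a) The network $Y=0$ shows that the poles of $G_k$ lie in $\mathcal D$. One copy with $Y_0=0$ and $C=taa^\top$ gives $\det(I+GY)=1+t(s-\alpha)g$. Two copies with $C=0$ and
$$Y_0=t\begin{bmatrix}\cos\delta&-\sin\delta\\ \sin\delta&\cos\delta\end{bmatrix}\otimes aa^\top$$
give $(1+te^{j\delta}g)(1+te^{-j\delta}g)$. This $Y_0$ is normal with eigenvalues in $S[-\delta,\delta]$, so it satisfies (5).

b) By symmetry, consider $s\notin\mathcal D^\sharp$ with $\operatorname{Im}s\ge0$, and evaluate all functions at $s$. Then $u_\star-\ell_\star<\pi$. By (7), the nonempty interval $(u_\star-\frac\pi2,\ell_\star+\frac\pi2)$ contains some $\phi$ with $|\phi|\le\frac\pi2-\delta$. Since $\vartheta\in[\ell_\star,u_\star]$, (5) gives
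$$\operatorname{He}(e^{-j\phi}Y(s))\succeq0. \tag{9}$$
By reciprocity, $R(\psi)=\operatorname{He}(e^{j\psi}G(s))$ is the real symmetric matrix $\operatorname{Re}(e^{j\psi}G(s))$. Lems. 1 and 3 give $a^\top G_k(s)a\in S[-u_\star,-\ell_\star]$ for all real $a$. Thus $R(\psi)\succeq0$ for all $\psi$ near $\phi$.

Let $w=-Y(s)\eta$ and $\eta=G(s)w$. By (9),
$$w^{\mathsf H}R(\phi)w=\operatorname{Re}(e^{-j\phi}\eta^{\mathsf H}w)\le0 .$$
For small $\epsilon>0$, the matrices $R(\phi\pm\epsilon)$ are positive semi-definite and sum to $2\cos\epsilon\,R(\phi)$. So both annihilate $w$. As $G(s)$ is a complex linear combination of them, $\eta=G(s)w=0$. Hence $\det(I+G(s)Y(s))\ne0$. Also $\chi_k(s)\ne0$, so $s$ is not a pole.

c) The data $\ell_\star,u_\star$ satisfy (3), because $\ell_\star\le-\beta_0$ on $\Gamma$. Let $s_0\in\Omega^+$ satisfy $u_\star(s_0)-\ell_\star(s_0)>\pi$. Choose $\psi$ such that both $\psi$ and $\psi-\pi$ lie in $(\ell_\star(s_0),u_\star(s_0))$. Choose a real $v$ such that $Yv$ has no zero entry, and put $\eta=\mathbf 1+\epsilon e^{j\psi}v$ and $w=-Y\eta$. Then
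$$\bar\eta_kw_k=-\epsilon e^{j\psi}(Yv)_k\,(1+O(\epsilon)).$$
For small $\epsilon>0$, each of these numbers has an argument close to $\psi$ or $\psi-\pi$. So $s_0\in\mathcal P$. By Th. 1c) and Lem. 3, $s_0$ is a pole for subsystems that pass the test. Finally, $u_\star-\ell_\star$ is harmonic and nonconstant, so it has no local maximum. Such points $s_0$ and their conjugates are therefore dense in $\mathcal D^\sharp\setminus\mathcal D$. □

**Corollary 1.** Let $0\le\delta\le\beta\le\pi/2$ and $\beta>0$. If reciprocal subsystems pass the test for $\mathcal S(\alpha,\beta)$, then every network in $\mathcal N_\delta$ has its poles in $\mathcal S(\alpha,\beta^\sharp)$, where
$$\beta^\sharp=\frac{\pi(2\beta-\delta)}{\pi+\beta-\delta}. \tag{10}$$
For $\delta<\beta$, no smaller angle is valid. In particular:

i) For $\delta=\beta$, the test is necessary and sufficient for $\mathcal S(\alpha,\beta)$-stability of all networks in $\mathcal N_\beta$ built from copies of the given subsystems.

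ii) For $\delta=0$, we have $\beta^\sharp=2\pi\beta/(\pi+\beta)<2\beta$. The test guarantees $\operatorname{Re}s\le\alpha$ for all poles if and only if $\cos\beta\ge1/2$.

*Proof:* By (2), the inequality in (8) reads $\vartheta\ge\pi(\pi-\beta)/(\pi+\beta-\delta)=\pi-\beta^\sharp$. Apply Th. 2. For $\delta=\beta$, (10) gives $\beta^\sharp=\beta$. For $\delta=0$, $\beta^\sharp\le\pi/2$ is equivalent to $\beta\le\pi/3$. □

**Remark 3.**

(i) *Comparison with other certificates.* By Th. 2a), any plug-and-play certificate for $\mathcal D$ on $\mathcal N_\delta$ accepts only those reciprocal subsystems that pass the test. This holds for every multiplier and every other form of local condition. Reciprocal subsystems certified under mutually incompatible multipliers can therefore be mixed, and the poles stay in $\mathcal D^\sharp$.

(ii) *Comparison with* [1]. For a sector and $\delta=\beta$, the bounds on $\Gamma$ are $[-\beta,\pi-\beta]$, as in [1]. Cor. 1 then recovers that sector certificate for reciprocal subsystems and adds its converse. For $\delta<\beta$, the test is weaker and the guaranteed region is larger. For a fixed *guaranteed* region, we do not claim that the test with $\delta<\beta$ accepts every subsystem accepted in [1].

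(iii) *The second locus cannot be dropped.* Let $\delta=0$. The data $\ell=-\pi$, $u=\pi$ on $\Gamma$, zero on $(\alpha,\infty)$, ensure the first condition in (6). With these data, the proof of Th. 2c) produces a pole wherever $\omega>1/2$. For a sector this means $\vartheta>(\pi-\beta)/2$, which includes points with $\operatorname{Re}s>\alpha$ however small $\beta$ is.

Pole locations alone do not bound the transients of a large network. The test does, together with a local gain bound on the real axis.

**Corollary 2.** In Cor. 1, let $\delta=0$ and $\beta<\pi/3$. Suppose that $(\sigma-\alpha)G_k(\sigma)\preceq\kappa I$ for all real $\sigma>\alpha$ and all $k$. Then the impulse response $h$ of $H=(I+GY)^{-1}G$ satisfies
$$\|h(t)\|\le c(\beta)\,\kappa\,e^{\alpha t},\qquad t>0,$$
where $\|\cdot\|$ is the spectral norm and $c(\beta)$ depends only on $\beta$.

*Proof:* Shift $s$ so that $\alpha=0$, and put $\vartheta^\sharp=\pi-\beta^\sharp>\pi/2$. Since $\ell_\star+u_\star=\vartheta$, we can take $\phi=\vartheta/2$ in the proof of Th. 2b). For $\eta=Hd$ and $w=d-Y\eta$, we have $\eta=Gw$ and
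$$\operatorname{Re}(e^{j\phi}d^{\mathsf H}Hd)=w^{\mathsf H}R(\phi)w+\operatorname{Re}(e^{-j\phi}\eta^{\mathsf H}Y\eta)\ge0 .$$
Thus $F=s^{1/2}H$ is analytic with $\operatorname{He}F\succeq0$ for $|\vartheta|<\vartheta^\sharp$. For real $r>0$, both $G(r)$ and $Y(r)$ are symmetric positive semi-definite. Hence $0\preceq H(r)\preceq G(r)\preceq(\kappa/r)I$.

Map the sector $|\vartheta|<\vartheta^\sharp$ conformally onto the unit disc, sending $r$ to $0$. The image of $re^{j\vartheta}$ has modulus $\rho=\tan(\pi|\vartheta|/(4\vartheta^\sharp))$. As $F(r)$ is Hermitian, the Herglotz representation gives $\|F(re^{j\vartheta})\|\le\frac{1+\rho}{1-\rho}\|F(r)\|$. So, with $\vartheta_1=(\vartheta^\sharp+\pi/2)/2$,
$$\|H(s)\|\le c'(\beta)\kappa/|s|\qquad\text{for }|\vartheta|\le\vartheta_1 .$$
Evaluate the inverse Laplace transform on the arc $|s|=1/t$, $|\vartheta|\le\vartheta_1$, and on the two adjoining rays. This yields
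$$\|h(t)\|\le\frac{c'(\beta)\kappa}{\pi}\Big(e\,\vartheta_1+\int_1^\infty e^{x\cos\vartheta_1}\frac{dx}{x}\Big),$$
which is finite because $\cos\vartheta_1<0$. □

## 4. Application to DC Microgrids

### 4.1 Small-Signal Modeling

We use the models of [1, Sec. 4]. The conductance matrix $Y$ is symmetric. Photovoltaic units and constant power loads are *fixed devices*, with $G_k=1/(C_ks+g_k)$, $C_k>0$, and $g_k$ of either sign. An energy storage system (ESS) has
$$G_k=\frac{c_1s+c_0}{s^2+d_1s+d_0},\qquad c_1>0 .$$
As in [1], real indices $y_k$ move conductance between the devices and the network. Put $\nu=s-\alpha$, $Z_k=1/G_k-y_k$ and $\tilde Y=Y+\operatorname{diag}\{y_k\}$. Assume that $e_0=c_1\alpha+c_0>0$ for each ESS. With $z=c_1\nu/e_0$,
$$Z_k=\frac{Xz^2+Pz+V}{z+1}, \tag{11}$$
where, omitting the subscript $k$,
$$X=\frac{e_0}{c_1^2},\qquad P=\frac{d_1+2\alpha}{c_1}-y_k,\qquad V=\frac{\alpha^2+d_1\alpha+d_0}{e_0}-y_k .$$

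### 4.2 Decentralized Certification and Grid Code

For these low-order devices, the loss of damping is smaller than in Cor. 1, and the two loci may have different damping ratios.

**Theorem 3.** Let $\zeta_1,\zeta_2\in(0,1]$, and define $\zeta$ by
$$2(1+\zeta)=(1+\zeta_1)(1+\zeta_2). \tag{12}$$
The DCMG is $\mathcal S(\alpha,\arccos\zeta)$-stable if the following hold.

i) Network condition: $\tilde Y\succeq0$.

ii) Local conditions: $y_k\le g_k+C_k\alpha$ for each fixed device, and for each ESS,
$$V\ge0,\qquad P\ge\zeta_1^2X+\zeta_2^2V. \tag{13}$$

Under i) and ii), $\zeta$ cannot be increased. Moreover, (13) holds whenever, for all $t\ge0$, the roots of
$$Xz^2+(P+t)z+V+t\qquad\text{and}\qquad(X+t)z^2+(P+t)z+V$$
lie in $\mathcal S(0,\arccos\zeta_1)$ and $\mathcal S(0,\arccos\zeta_2)$, respectively. These are the resistive and capacitive root loci of (11).

*Proof:* *Pole location.* Let $\nu\ne0$ have argument $\vartheta\in[0,\pi-\arccos\zeta)$. For $z=re^{j\vartheta}$,
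$$(z+\zeta_i^2)(\bar z+1)=r\big[r+\zeta_i^2/r+(1+\zeta_i^2)\cos\vartheta+j(1-\zeta_i^2)\sin\vartheta\big].$$
So the argument of $(z+\zeta_i^2)/(z+1)$ is nonnegative and is largest at $r=\zeta_i$. There it equals
$$\lambda_i(\vartheta)=\arg\frac{e^{j\vartheta}+\zeta_i}{1+\zeta_ie^{j\vartheta}} .$$
Rescaling $z$ and taking the reciprocal shows that $(\zeta_2^2z+1)/(z+1)$ has its argument in $[-\lambda_2,0]$. Now write (11) as
$$Z_k=X\,\frac{z(z+\zeta_1^2)}{z+1}+V\,\frac{\zeta_2^2z+1}{z+1}+(P-\zeta_1^2X-\zeta_2^2V)\,\frac z{z+1}.$$
By (13), all three terms lie in $K=S[-\lambda_2,\vartheta+\lambda_1]$, and the first is nonzero.

The opening $\vartheta+\lambda_1+\lambda_2$ of $K$ is continuous in $\vartheta$ and vanishes at $\vartheta=0$. It is an argument of $B(e^{j\vartheta})$, where
$$B(\nu)=\nu\,\frac{\nu+\zeta_1}{1+\zeta_1\nu}\,\frac{\nu+\zeta_2}{1+\zeta_2\nu},\qquad
B(\nu)+1=\frac{(\nu+1)(\nu^2+2\zeta\nu+1)}{(1+\zeta_1\nu)(1+\zeta_2\nu)}. \tag{14}$$
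By (14), $B(e^{j\vartheta})\ne-1$ on $[0,\pi-\arccos\zeta)$. Hence the opening is less than $\pi$, and $K$ is a pointed convex cone.

Every ESS therefore has $Z_k\in K\setminus\{0\}$. So does every fixed device, since $Z_k=C_k\nu+(g_k+C_k\alpha-y_k)$. Thus $\eta^{\mathsf H}(\tilde Y+\operatorname{diag}\{Z_k\})\eta\ne0$ for $\eta\ne0$. The numerators of the $G_k$ do not vanish at this $\nu$, so $p\ne0$ there. Conjugation covers the lower half-plane.

*Sharpness.* Let $\zeta<1$. Connect two ESSs with $y_k=0$ and
$$Z_1=\nu\,\frac{\nu+\zeta_1}{1+\zeta_1\nu},\qquad Z_2=\frac{1+\zeta_2\nu}{\nu+\zeta_2}+\epsilon\nu$$
by a line of resistance $\epsilon$. Their triples $(X,P,V)$ are $(\zeta_1^{-2},1,0)$ and $(\epsilon\zeta_2,(1+\epsilon)\zeta_2,\zeta_2^{-1})$, which satisfy (13). The non-real poles solve $Z_1+Z_2+\epsilon Z_1Z_2=0$. At $\epsilon=0$ this is $B=-1$. By Hurwitz's theorem and (14), two poles tend to the roots of $\nu^2+2\zeta\nu+1$.

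*Root loci.* The assumption on the loci gives $V\ge0$ and, for all $t\ge0$,
$$P+t\ge2\zeta_1\sqrt{X(V+t)},\qquad P+t\ge2\zeta_2\sqrt{(X+t)V}.$$
If $V\le\zeta_1^2X$, the first inequality at $t=\zeta_1^2X-V$ gives $P\ge\zeta_1^2X+V$. If $X\le\zeta_2^2V$, the second at $t=\zeta_2^2V-X$ gives $P\ge X+\zeta_2^2V$. Otherwise, $t=0$ gives $P\ge(\zeta_1+\zeta_2)\sqrt{XV}\ge\zeta_1^2X+\zeta_2^2V$. Each case implies (13). □

The grid code consists of $\alpha$, $\zeta_1$, $\zeta_2$ and the indices. The operator checks i), and each ESS owner checks (13).

**Remark 4** *(The earlier sector constraints).* Take $\alpha=0$ and $(\zeta_1,\zeta_2)=(1,\cos\beta)$, so that $\zeta=\cos\beta$. Then (13) is the non-strict form of the sector constraints in [1, Sec. 4.4], whose index is $y_k\sin\beta$. Every other pair on the curve (12) certifies the same damping with the same network condition.

## 5. Case Study

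The following examples are evaluated analytically. Let $\alpha=\delta=0$ and $\zeta_0=\cos\beta\in(0,1)$, and consider
$$G_{\rm a}=\frac{\zeta_0s+1}{s(s+\zeta_0)},\qquad G_{\rm b}=\frac{s+\zeta_0}{\zeta_0s+1}.$$
The resistive locus of $G_{\rm a}$ solves $s^2+\zeta_0(1+t)s+t=0$, and the capacitive locus of $G_{\rm b}$ solves $ts^2+\zeta_0(1+t)s+1=0$. Both have damping ratio $\zeta_0(1+t)/(2\sqrt t)\ge\zeta_0$. The other two loci are real and negative. So both subsystems pass the test for $\mathcal S(0,\beta)$, as do all their gain and time scalings.

### 5.1 Comparison with Positive Functions

Connect arbitrarily scaled copies of $G_{\rm a}$ by an undirected Laplacian. Th. 3 with $(\zeta_1,\zeta_2)=(\zeta_0,1)$ certifies the damping ratio $\zeta_0$.

Now apply [1, Th. 9] to any sector $\mathcal S(0,\frac\pi2-\theta_0)$ with $0\le\theta_0<\pi/2$. Relative degree one forces $\phi_k=\theta_0$ [1, Rem. 10]. On the boundary ray $s=re^{j(\theta_0+\pi/2)}$,
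$$\operatorname{Re}\frac{e^{-j\theta_0}}{G_{\rm a}(s)}=-\frac{r(1-\zeta_0^2)\operatorname{Im}s}{|\zeta_0s+1|^2}<0 .$$
All positivity indices must therefore be negative, and the network condition fails on the vector $\mathbf 1$. Even with its loop transformation, that theorem certifies none of these sectors, including the left half-plane.

### 5.2 Mixed Subsystems

Connect $G_{\rm a}$ and $G_{\rm b}$ by one line. As its resistance tends to zero, three poles approach the zeros of $G_{\rm a}+G_{\rm b}$. These are the roots of
$$(s+1)\big(s^2+(\zeta_0^2+2\zeta_0-1)s+1\big).$$
The limiting damping ratio is less than $\zeta_0$, so no certificate can retain the tested sector. The table compares it with Cor. 1.

| $\beta$ | Local damping $\zeta_0$ | This pair | Worst case $\cos\beta^\sharp$ |
|---|---|---|---|
| $\pi/6$ | 0.866 | 0.741 | 0.623 |
| $\pi/4$ | 0.707 | 0.457 | 0.309 |
| $\pi/3$ | 0.500 | 0.125 | 0 |
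| $2\pi/5$ | 0.309 | −0.143 | −0.223 |

In the last row, each subsystem is stable with every resistor and every capacitor, yet the pair is unstable.

## 6. Conclusion

Positivity can be replaced by phase bounds of greater width, whose harmonic extensions determine where the poles can lie. For reciprocal subsystems on the networks (5), two root loci give a necessary local test. The same test is sufficient for the region (8), and this region is optimal when the tested region contains a sector. On symmetric positive semi-definite networks, the sector angle less than doubles, and the threshold for stability is a local damping ratio of exactly $1/2$.

Two questions are not settled here: the optimality of (8) for regions of bounded height, and a corresponding test for nonreciprocal subsystems such as AC converters.
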